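# Accelerated Continuous Iteratively Reweighted Least Squares Algorithm for REAPER with a Dimension-Free $O(1/k^2)$ Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Luo and Ye proved that, if $N$ data points span the ambient space, every limit point of their continuous iteratively reweighted least squares (CIRLS) algorithm solves the REAPER problem up to an error $\delta N/2$, where $\delta>0$ is the smoothing parameter. We change only the rule for the weights, and prove that the $k$-th iterate is optimal for the smoothed problem up to $192\sum_x\|x\|/(k+3)^2$. This holds for every data set and every $\delta\ge0$, so it covers the nonsmooth problem itself. CIRLS has worst-case error of order at least $1/k$ under every smoothing schedule, and $1/k^2$ is the optimal order among rules that give equal weights to points with equal norms and residual histories. With restarts, relative error $\varepsilon$ is reached after $O(\sqrt{d/\varepsilon}+\sqrt d\log N)$ least squares problems, where $d$ is the dimension of the linear model.

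**Keywords**

Linear Models, Iteratively Reweighted Least Squares, Convex Relaxation, Acceleration, Iteration Complexity

## 1. Introduction

Many tasks in data analysis call for a subspace of small dimension that lies close to the observations. Let $\chi$ be a multiset of $N$ points in $\mathbb R^D$, and let $1\le d\le D-1$. Principal component analysis [1] selects the orthoprojector $\Pi$ of rank $d$ that minimizes $\sum_{x\in\chi}\|x-\Pi x\|^2$. A few outliers can dominate this sum. Removing the squares limits their influence, but leaves a nonconvex problem. Lerman, McCoy, Tropp and Zhang [2] therefore introduced the convex relaxation REAPER,

$$\min\sum_{x\in\chi}\|x-Px\|\quad\text{subject to}\quad 0\preceq P\preceq I\ \text{ and }\ \operatorname{tr}P=d.\tag{1}$$

Here $\preceq$ is the semidefinite order on symmetric matrices, and $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

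We work with $Q=I-P$, which ranges over $\mathcal Q=\{Q:0\preceq Q\preceq I,\ \operatorname{tr}Q=D-d\}$. For $\delta\ge0$ put

$$F_\delta(Q)=\sum_{\{x:\|Qx\|\ge\delta\}}\|Qx\|+\frac12\sum_{\{x:\|Qx\|<\delta\}}\left(\frac{\|Qx\|^2}{\delta}+\delta\right),\qquad F_\delta^\star=\min_{Q\in\mathcal Q}F_\delta(Q).\tag{2}$$

The function $F_\delta$ is convex, $F_0$ is the objective of (1), and $F_0\le F_\delta\le F_0+\delta N/2$. Points $x=0$ only add a constant, so we discard them. We write $M=\sum_{x\in\chi}\|x\|$.

Problem (1) is solved in [2] by iteratively reweighted least squares (IRLS) with a fixed $\delta>0$. Luo and Ye [3] proposed CIRLS, which uses the parameters $\delta_k=\eta^k+\delta$ with $0<\eta<1$, and they weakened the assumption on the data to $\operatorname{span}\chi=\mathbb R^D$. Both convergence theorems bound the error by $\delta N/2$ in the limit, and neither gives a rate.

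Rates are available from more general work. Beck [4] proved an $O(1/k)$ bound for IRLS on a smoothed sum of norms, with a constant that depends on the smoothing. Burke et al. [5] obtained $O(\varepsilon^{-2})$ iterations for a reweighting method on nonsmooth problems. The order $1/k$ for nonsmooth problems is given by Nesterov's smoothing [6] and by the primal-dual method [7], which Beinert and Steidl [8] applied to a regularized REAPER. Interior point methods have logarithmic dependence on the accuracy, but they solve much larger linear systems and their iteration bounds depend on the problem size.

Faster rates are known under additional structure. Linear convergence of IRLS holds under recovery conditions, for the nonconvex subspace problem [9] and for nuclear norm minimization [10]. For the Fermat–Weber problem, Beck and Sabach [11] obtained an accelerated rate by an exact smoothing specific to that problem. The approach closest to ours is that of Bonifaci [12], who applied Nesterov's method to the weights in basis pursuit and obtained $O(N^2\varepsilon^{-2})$ iterations for relative error $\varepsilon$. For the same problem, Ene and Vladu [13] obtained $\tilde O(N^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$.

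In this paper, we give an accelerated CIRLS algorithm (ACIRLS) that solves the same subproblem as CIRLS and satisfies

$$F_\delta(Q^{(k)})-F^\star_\delta\le\frac{192M}{(k+3)^2}$$

for all data and all $\delta\ge0$. To our knowledge, no bound of order $1/k^2$ was known for (1) on arbitrary data, for any method that uses one eigendecomposition per iteration.

Section 2 describes the algorithm. Section 3 proves the error bound and two consequences. Section 4 gives lower bounds, which show that the weight rule has to be changed and that the new rate is optimal in a natural class. Section 5 concludes.

## 2. The ACIRLS Algorithm

Given positive weights $\omega_{k,x}$, all algorithms considered here compute

$$Q^{(k)}\in\underset{Q\in\mathcal Q}{\arg\min}\sum_{x\in\chi}\omega_{k,x}\|Qx\|^2.\tag{3}$$

This takes one eigendecomposition of $\sum_x\omega_{k,x}xx^{\mathrm T}$ [2, Section 4], hence $O(ND^2+D^3)$ operations. IRLS and CIRLS use

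$$\omega_{1,x}=1,\qquad\omega_{k+1,x}=1/\max\{\delta_k,\|Q^{(k)}x\|\}.\tag{4}$$

ACIRLS stores two numbers for each point. It also uses an interval $[l_x,l_x+b_x]$ for each residual, with $l_x\ge\delta$ and $b_x>0$. The *standard choice* is $l_x=\delta$ and $b_x=\|x\|$. Define

$$\varphi(\rho)=\max_{0\le t\le1}\left(\rho t-\frac{t^2+1}2\right)=\begin{cases}(\rho^2-1)/2,&0\le\rho\le1,\\ \rho-1,&\rho\ge1.\end{cases}\tag{5}$$

**Algorithm 1** (ACIRLS)

Require: $\chi$, $d$, and the numbers $l_x,b_x$.

Initialize $y_{0,x}=z_{0,x}=b_x$. For $k=1,2,\dots$, put $\tau_k=3/(k+5)$ and do the following for all $x\in\chi$.

1. Set $s_{k,x}=l_x+(1-\tau_k)y_{k-1,x}+\tau_kz_{k-1,x}$.
2. Solve (3) with $\omega_{k,x}=1/s_{k,x}$, and set $\rho_{k,x}=\|Q^{(k)}x\|/s_{k,x}$.
3. Let $z_{k,x}$ be the point of $[0,b_x]$ nearest to
$$z_{k-1,x}+\frac{k+2}3\,y_{k-1,x}\,\varphi(\rho_{k,x})+\frac{4b_x}{k+3}.$$
4. Set $y_{k,x}=(1-\tau_k)y_{k-1,x}+\tau_kz_{k,x}$.

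Ensure: $P^{(k)}=I-Q^{(k)}$.

By induction $0<y_{k,x}\le b_x$, so the weights are finite even when $\delta=0$. Any minimizer may be chosen in (3).

The three sequences $s,y,z$ follow the Auslender–Teboulle form [14] of Nesterov's acceleration [15]. The new part is the update of $z$. Its step length is proportional to $y_{k-1,x}$, so the metric varies with the point and the iteration. The upward drift $4b_x/(k+3)$ pays for this variation, and it takes the place of the continuation term $\eta^k$.

## 3. Convergence of ACIRLS Algorithm

We begin with the result to be improved. It is not used in the proofs.

**Lemma 1** ([3], Theorem 1) *Let $\delta>0$ and $\operatorname{span}\chi=\mathbb R^D$. Every limit point $Q_\delta$ of the CIRLS iterates minimizes $F_\delta$ on $\mathcal Q$ and satisfies $F_0(Q_\delta)-F_0^\star\le\delta N/2$.*

The following theorem needs no assumption on the data, allows $\delta=0$, and controls every iterate.

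**Theorem 1** *Let $\chi$ be any data set, let $\delta\ge0$, and let $Q^{(k)}$ be generated by Algorithm 1.*

*(i) With the standard choice of $l_x,b_x$, for every $K\ge1$,*

$$F_\delta(Q^{(K)})-F_\delta^\star\le\frac{192M}{(K+3)^2}.\tag{6}$$

*Every limit point $Q_\delta$ minimizes $F_\delta$ on $\mathcal Q$ and satisfies $F_0(Q_\delta)-F_0^\star\le\delta N/4$. If the minimizer is unique, the whole sequence converges.*

*(ii) More generally, let $\Gamma\in(0,\infty]$, and suppose that*

$$l_x\le\max\{\delta,\|Qx\|\}\le l_x+b_x\quad\text{for all }x\in\chi\text{ and all }Q\in\mathcal Q\text{ with }F_\delta(Q)\le F_\delta^\star+\Gamma.\tag{7}$$

*Put $B=\sum_xb_x$. Then, for every $K\ge1$,*

$$\min\{F_\delta(Q^{(K)})-F_\delta^\star,\ 2\Gamma\}\le\frac{192B}{(K+3)^2}.\tag{8}$$

**Proof.** We prove (ii) in Steps 1–4 and deduce (i) in Step 5. Let

$$\psi(r,t)=\frac12\left(\frac{r^2}t+t\right),\qquad J(Q,u)=\sum_{x\in\chi}\psi(\|Qx\|,l_x+u_x),$$

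with $\psi(0,0)=0$ and $\psi(r,0)=\infty$ for $r>0$. The function $J$ is jointly convex for $u\ge0$. The minimum of $\psi(r,\cdot)$ over $t\ge\delta$ is attained at $\max\{\delta,r\}$, and it equals the corresponding summand of (2). Hence

$$J_k:=J(Q^{(k)},y_k)\ge F_\delta(Q^{(k)}).$$

Put

$$a_k=(k+3)(k+4),\qquad A_k=\tfrac13(k+3)(k+4)(k+5),\qquad Y_{k,x}=A_ky_{k,x}.$$

Then $A_k=A_{k-1}+a_k$, $\tau_k=a_k/A_k$ and $Y_{k,x}=Y_{k-1,x}+a_kz_{k,x}$.

Fix a comparison pair $(Q^\circ,u)$ with

$$Q^\circ\in\mathcal Q,\qquad0<u_x\le b_x,\qquad\|Q^\circ x\|\le l_x+u_x.\tag{9}$$

Let $J^\circ=J(Q^\circ,u)$. The algorithm does not use $Q^{(0)}$, so we may set $Q^{(0)}=Q^\circ$. Define

$$E_k=A_k(J_k-J^\circ)+\sum_{x\in\chi}\frac{a_{k+1}^2(u_x-z_{k,x})^2}{2Y_{k,x}}.$$

*Step 1: one iteration.* Fix $k\ge1$ and omit the subscript $x$. Write $a=a_k$, $s=s_k$ and $\rho=\rho_k$. The letters $y,z,Y$ denote values at $k-1$, and $y',z',Y'$ denote values at $k$. Put

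$$r=\|Q^{(k)}x\|=\rho s,\qquad\Delta=z'-z,\qquad v=u-z',\qquad\kappa=\frac4{k+3}.$$

The optimality condition for (3) is $\sum_x\langle Q^{(k)}x,(Q-Q^{(k)})x\rangle/s\ge0$ for all $Q\in\mathcal Q$. By the Cauchy–Schwarz inequality, $\sum_x\rho r\le\sum_x\rho\|Qx\|$. Taking $Q=Q^{(k-1)}$ and $Q=Q^\circ$ gives

$$A_k\sum_x\rho r\le A_{k-1}\sum_x\rho\|Q^{(k-1)}x\|+a\sum_x\rho\|Q^\circ x\|.\tag{10}$$

For each point we have

$$\begin{aligned}
\rho\|Q^{(k-1)}x\|&\le\psi(\|Q^{(k-1)}x\|,l+y)+\tfrac12(\rho^2-1)(l+y),\\
\rho\|Q^\circ x\|&\le\psi(\|Q^\circ x\|,l+u)+\varphi(\rho)(l+u),\\
\rho r&=\psi(r,l+y')+\tfrac12(\rho^2-1)(l+y')-\frac{\rho^2\tau_k^2\Delta^2}{2(l+y')}.
\end{aligned}$$

The first line is the arithmetic-geometric mean inequality. The second follows from (5) and (9). The third is an identity, because $r=\rho s$ and $l+y'-s=\tau_k\Delta$.

Insert these three lines in (10). We have $A_k(l+y')-A_{k-1}(l+y)=a(l+z')$, $A_k(l+y')\ge Y'$, and $\frac12(\rho^2-1)=\varphi(\rho)+\frac12(\rho-1)_+^2$. Since $l\ge0$, we obtain

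$$A_kJ_k-A_{k-1}J_{k-1}-aJ^\circ\le\sum_x\left[\frac{\rho^2a^2\Delta^2}{2Y'}-\frac12(\rho-1)_+^2az'+a\varphi(\rho)v\right].\tag{11}$$

We claim that

$$\frac{\rho^2a^2\Delta^2}{Y'}\le\frac{a^2\Delta^2}Y+(\rho-1)_+^2az'.\tag{12}$$

For $\rho\le1$ this follows from $Y'\ge Y$. For $\rho>1$, the update of $z$ gives $z'>0$ and $0\le\Delta\le z'$. By the Cauchy–Schwarz inequality,

$$\frac{\rho^2}{Y+az'}\le\frac1Y+\frac{(\rho-1)^2}{az'},$$

and multiplying by $a^2\Delta^2$ proves (12). In particular, no upper bound on $\rho$ is needed.

The number $z'$ is the projection of $z+Y\varphi(\rho)/a+\kappa b$ onto $[0,b]$, and $u\in[0,b]$. Therefore $(Y\varphi(\rho)/a+\kappa b-\Delta)v\le0$. Since $u-z=v+\Delta$, it follows that

$$\frac{a^2\Delta^2}{2Y}+a\varphi(\rho)v\le\frac{a^2}{2Y}\left[(u-z)^2-v^2-2\kappa bv\right].\tag{13}$$

Combining (11), (12) and (13), we get

$$E_k-E_{k-1}\le\sum_xL_{k,x},\qquad L_k:=\frac{a_{k+1}^2v^2}{2Y'}-\frac{a^2(v^2+2\kappa bv)}{2Y}.\tag{14}$$

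*Step 2: the remainder $L_k$.* We first show by induction that

$$Y_{k-1}\ge4(k+4)b=a\kappa b.\tag{15}$$

This holds for $k=1$, as $Y_0=20b$. Since $\varphi\ge-\frac12$ and $\kappa\le1$, we have $z'\ge\kappa b-Y/(2a)$. So (15) implies $Y'\ge Y/2+a\kappa b\ge6(k+4)b\ge4(k+5)b$, which completes the induction.

Put $n=k+3$. Then $a=n(n+1)$, $a\kappa=4(n+1)$ and $a_{k+1}^2-a^2=4(n+1)^3$. Using $1/Y-1/Y'=az'/(YY')$, write

$$L_k=\frac{2(n+1)^3v^2-4n(n+1)^2bv}{Y'}-\frac{a^2(v^2+2\kappa bv)}{2Y}\cdot\frac{az'}{Y'}.$$

In the first term we use $v^2\le b(u+z')$. By $v^2+2\kappa bv\ge-\kappa^2b^2$ and (15), the second term, with its sign, is at most $\frac12a\kappa b\cdot az'/Y'=2n(n+1)^2bz'/Y'$. Thus

$$L_k\le\frac{2(n+1)^2b}{Y'}\left[(4n+1)z'-(n-1)u\right].$$

Now $2(n+1)^2(4n+1)\le8(n+2)a$ and $2(n+1)^2(n-1)\ge6A_{k-1}$. Also $az'/Y'=1-Y/Y'\le\log(Y'/Y)$. Hence

$$L_k\le b\left[8(k+5)\log\frac{Y_k}{Y_{k-1}}-\frac{6A_{k-1}u}{Y_k}\right].\tag{16}$$

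*Step 3: summation.* Fix $K$, and suppose in addition that

$$u_x\ge\theta y_{K,x}\quad\text{for all }x,\text{ where }0<\theta\le\tfrac12.\tag{17}$$

Put $\xi_k=Y_K/Y_k$. We sum (16) by parts and drop the negative term with $k=K$. This gives

$$\frac1b\sum_{k=1}^KL_k\le48\log\xi_0+\sum_{k=1}^{K-1}\left[8\log\xi_k-\frac{6\theta A_{k-1}}{A_K}\xi_k\right].$$

Here $\xi_0\le A_K/A_0$, because $y_K\le b=y_0$. For $\beta,\xi>0$ we have $8\log\xi-\beta\xi\le8\log(8/(e\beta))$. As $3e>8$, the $k$-th bracket is at most $8\log\bigl(A_K/(2\theta A_{k-1})\bigr)$. Therefore

$$\frac1b\sum_{k=1}^KL_k\le8\sum_{i=1}^K(i+6)\log\frac{A_i}{A_{i-1}}+8K\log\frac1{2\theta}.$$

Since $\log(A_i/A_{i-1})\le3/(i+2)$, the sum over $i$ is at most $3K+12\log\frac{K+2}2$. This is at most $4K+12$, by the inequality $\log t\le t/6+\log6-1$.

At $k=0$ we have $J_0-J^\circ\le\frac12\sum_x(b_x-u_x)\le B/2$ and $A_0=a_1=20$. So $E_0\le20B$. Summing (14) now gives

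$$A_K(J_K-J^\circ)\le E_K\le B\left(32K+116+8K\log\frac1{2\theta}\right)\le\frac{16(K+4)B}\theta,\tag{18}$$

where the last step uses $1+\log\frac1{2\theta}\le\frac1{2\theta}$.

*Step 4: choice of the comparison pair.* The iterates do not depend on $(Q^\circ,u)$, so this pair may depend on the $K$-th iterate. Let $g=J_K-F_\delta^\star$, which is at least $F_\delta(Q^{(K)})-F_\delta^\star$. We may assume $g>0$.

Let $Q^\star$ minimize $F_\delta$, and put $u_x^\star=\max\{\delta,\|Q^\star x\|\}-l_x$. By (7), $u_x^\star\in[0,b_x]$. Also $J(Q^\star,u^\star)=F_\delta^\star$. Choose $\theta=\min\{\frac12,\Gamma/g\}$ and

$$Q^\circ=(1-\theta)Q^\star+\theta Q^{(K)},\qquad\bar u=(1-\theta)u^\star+\theta y_K,\qquad u_x=\max\{\bar u_x,\|Q^\circ x\|-l_x\}.$$

By convexity, $F_\delta(Q^\circ)\le F_\delta^\star+\theta g\le F_\delta^\star+\Gamma$. So (7) gives $u_x\le b_x$, and both (9) and (17) hold.

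If $u_x\ne\bar u_x$, then $l_x+u_x=\|Q^\circ x\|$, which is the minimizer of $\psi(\|Q^\circ x\|,\cdot)$. Hence

$$J^\circ\le J(Q^\circ,\bar u)\le(1-\theta)F_\delta^\star+\theta J_K.$$

It follows that $J_K-J^\circ\ge g/2$. By (18),

$$\min\{g,2\Gamma\}=2\theta g\le\frac{64(K+4)B}{A_K}=\frac{192B}{(K+3)(K+5)}.$$

This proves (ii).

*Step 5: proof of (i).* Every $Q\in\mathcal Q$ satisfies $\|Qx\|\le\|x\|$. So the standard choice satisfies (7) with $\Gamma=\infty$, and (6) follows. By continuity, every limit point $Q_\delta$ is a minimizer. By compactness of $\mathcal Q$, the sequence converges if there is only one minimizer.

It remains to prove the bound $\delta N/4$ for $\delta>0$. Put $r_x=\|Q_\delta x\|$ and $w_x=Q_\delta x/\max\{\delta,r_x\}$, so that $\|w_x\|\le1$. The optimality condition for the differentiable function $F_\delta$ gives, for every $Q\in\mathcal Q$,

$$F_0(Q)\ge\sum_x\langle w_x,Qx\rangle\ge\sum_x\langle w_x,Q_\delta x\rangle=\sum_x\frac{r_x^2}{\max\{\delta,r_x\}}\ge\sum_x\left(r_x-\frac\delta4\right).\qquad\square$$

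When the data lie near a subspace, $F_0^\star$ may be much smaller than $M$. Part (ii) then allows us to restart the algorithm with shorter intervals. The intervals in Theorem 2(i) come from a regularized form of the Lewis weight iteration of Cohen and Peng [16]. Bounding residuals by ridge leverage scores or Lewis weights is a known technique in subspace approximation [17] [18]. Restarting under a sharpness condition is also classical; see [19].

**Theorem 2** *Let $\delta=0$.*

*(i) For every data set with $N\ge3$ and every $\varepsilon\in(0,1]$, restarted ACIRLS finds $Q\in\mathcal Q$ with $F_0(Q)\le(1+\varepsilon)F_0^\star$ after $O(\sqrt{d/\varepsilon}+\sqrt d\log N)$ solutions of (3). Choosing the intervals takes $O(\log N\log\log N)$ further steps, each of cost $O(ND^2+D^3)$. The implied constants are absolute.*

*(ii) Suppose that $F_0(Q)-F_0^\star\ge\sigma\|Q-Q^\star\|$ on $\mathcal Q$, where $Q^\star$ is a minimizer and $\sigma>0$ is known. Then $j$ runs of $\lceil40\sqrt{M/\sigma}\rceil$ iterations each give $Q\in\mathcal Q$ with $F_0(Q)-F_0^\star\le2^{-j}M$.*

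By [2, Lemma 2.3], the inequality in (ii) holds when the inliers lie in a $d$-dimensional subspace $L$ whose stability statistic $\mathscr S(L)$ is positive, with $\sigma=\mathscr S(L)$ and $Q^\star=I-\Pi_L$.

**Proof.** (i) Suppose that we know a number $U>0$ with $U\ge F_0^\star$. For a positive vector $p=(p_x)$, put

$$C_p=\sum_x\frac{xx^{\mathrm T}}{p_x},\qquad h_x(p)=\left(x^{\mathrm T}(C_p+U^2I)^{-1}x\right)^{1/2},\qquad T(p)_x=\max\{1/N,h_x(p)\}.$$

The map $T$ preserves the coordinatewise order. It satisfies $T(cp)\le\sqrt c\,T(p)$ for $c\ge1$, and $1/N\le T(\mathbf 1)_x\le1$. By induction,

$$T^{j+1}(\mathbf 1)\le T^j(\mathbf 1)\le N^{2^{-j}}T^{j+1}(\mathbf 1).$$

After $O(\log\log N)$ steps we therefore have a vector $p$ with

$$h_x\le p_x\le\sqrt2\max\{1/N,h_x\},\qquad h_x=h_x(p).\tag{19}$$

For $Q\in\mathcal Q$ let $t=\max_x\|Qx\|/p_x$. Then $\operatorname{tr}(QC_pQ)\le tF_0(Q)$, and

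$$\|Qx\|^2\le h_x^2\,\|Q(C_p+U^2I)Q\|\le p_x^2\left(tF_0(Q)+U^2\right).$$

Thus $t^2\le tF_0(Q)+U^2$, which gives

$$\|Qx\|\le(F_0(Q)+U)\,p_x.\tag{20}$$

Next we bound $\sum_xp_x$. Let $Q^\star=I-P^\star$ be a minimizer, and let $v$ be a unit eigenvector of $C_p$ with eigenvalue $\lambda$. From $1\le\|P^\star v\|+\|Q^\star v\|$ and the Cauchy–Schwarz inequality,

$$\frac\lambda{\lambda+U^2}\le\|P^\star v\|^2+\frac\lambda{U^2}\|Q^\star v\|^2.$$

Summing over an orthonormal eigenbasis and using (20), we get

$$\sum_x\frac{h_x^2}{p_x}=\operatorname{tr}\left(C_p(C_p+U^2I)^{-1}\right)\le d+\frac{(F_0^\star+U)F_0^\star}{U^2}\le d+2.$$

By (19), $p_x\le\sqrt2/N+2h_x^2/p_x$. So $\sum_xp_x\le2(d+3)$.

By (20), condition (7) holds with $l_x=0$, $b_x=3Up_x$ and $\Gamma=U$, and then $B\le6(d+3)U$. For $0<\beta\le1$, (8) shows that a run of $\lceil34\sqrt{(d+3)/\beta}\rceil$ iterations returns $Q$ with $F_0(Q)\le F_0^\star+\beta U$.

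We start from $U=F_0(\hat Q)$, where $\hat Q$ solves (3) with unit weights. Then

$$U\le\Bigl(N\sum_x\|\hat Qx\|^2\Bigr)^{1/2}\le\Bigl(N\sum_x\|Q^\star x\|^2\Bigr)^{1/2}\le\sqrt N\,F_0^\star.$$

If $U=0$ we are done. Otherwise $F_0^\star>0$. We make $\lceil\log_2\sqrt N\rceil$ runs with $\beta=\frac12$, each time replacing $U$ by the value obtained. After these runs $U\le3F_0^\star$. A last run with $\beta=\varepsilon/3$ proves (i).

(ii) Suppose that $\hat Q\in\mathcal Q$ satisfies $F_0(\hat Q)\le F_0^\star+\Gamma$. For $\Gamma=M$ this holds for any feasible $\hat Q$. Every $Q$ in the same level set satisfies $\|Q-\hat Q\|\le2\Gamma/\sigma$. Hence (7) holds with

$$l_x=\left(\|\hat Qx\|-2\Gamma\|x\|/\sigma\right)_+,\qquad b_x=4\Gamma\|x\|/\sigma.$$

For $K\ge40\sqrt{M/\sigma}$, the right side of (8) is at most $\Gamma/2$. We replace $\hat Q$ by $Q^{(K)}$ and $\Gamma$ by $\Gamma/2$, and repeat. $\square$

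## 4. Worst-Case Examples

We compare the algorithms by exact computation on two families of data sets.

Call a sequence of positive weights *anonymous* if $\omega_{k,x}=\omega_{k,x'}$ whenever $\|x\|=\|x'\|$ and $\|Q^{(j)}x\|=\|Q^{(j)}x'\|$ for all $1\le j<k$. The weights may otherwise depend on the data in any way. Rule (4) is anonymous for every choice of the $\delta_k$, and so is Algorithm 1 with the standard choice. Some restriction is needed for a lower bound, since an unrestricted rule could first solve (2) and then read off its weights from the solution.

**Theorem 3** *Let $K\ge1$ and $\delta\ge0$.*

*(i) There is a data set with $N=D=2$ and $d=1$ such that, for all numbers $\delta_k\ge0$, rule (4) gives*

$$F_\delta(Q^{(k)})-F_\delta^\star\ge\frac M{10(K+1)}\qquad(1\le k\le K).$$

*(ii) There is a data set with $N=16K$, $D=8K$ and $d=4K$ such that, for all anonymous weights, every convex combination $Q$ of $Q^{(1)},\dots,Q^{(K)}$ satisfies*

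$$F_\delta(Q)-F_\delta^\star\ge\frac M{6000K^2}.$$

*Both data sets span $\mathbb R^D$.*

**Proof.** The objective of (3) is $\operatorname{tr}(QCQ)$, where $C=\sum_x\omega_{k,x}xx^{\mathrm T}$. If $C\succ0$, the minimizer is unique, so it is fixed by every orthogonal conjugation that fixes $C$. In particular, if $C$ is diagonal then the minimizer is diagonal, and equal diagonal entries of $C$ give equal diagonal entries of the minimizer. Let $e_1,\dots,e_D$ be the standard basis.

(i) Take $x_1=\lambda e_1$ and $x_2=\lambda(1+\gamma)e_2$, where $\gamma=1/(K+1)$ and $\lambda>\delta$. Then $Q^{(k)}=\operatorname{diag}(q_1,q_2)$ with $q_1+q_2=1$ and $q_j$ proportional to $1/C_{jj}$. Hence

$$t_k:=\frac{\|Q^{(k)}x_2\|}{\|Q^{(k)}x_1\|}=\frac{\omega_{k,x_1}}{(1+\gamma)\,\omega_{k,x_2}}.$$

If $t_k\le1$, then (4) gives $\omega_{k+1,x_1}/\omega_{k+1,x_2}\in[t_k,1]$. By induction, $(1+\gamma)^{-k}\le t_k\le1$.

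For $k\le K$ it follows that $q_2/q_1\ge(1+\gamma)^{-K-1}\ge1/e$. Thus

$$F_\delta(Q^{(k)})\ge\lambda(1+\gamma q_2)\ge\lambda+\frac{\lambda\gamma}{1+e},\qquad F_\delta^\star\le F_\delta(\operatorname{diag}(1,0))=\lambda+\frac\delta2.$$

For large $\lambda$ the difference is at least $\lambda\gamma/4$. Since $M\le5\lambda/2$, this proves (i).

(ii) We build a chain along which information moves by one coordinate per iteration, as in the classical lower bound for gradient methods [15]. Let $\alpha=\arctan(1/(3D))$, and take the points

$$x_j^\pm=\frac{e_j\pm e_{j+1}}{\sqrt2}\quad(1\le j<D),\qquad(\cos\alpha+\sin\alpha)e_1,\qquad(\cos\alpha-\sin\alpha)e_D.$$

Then $M\le2D=16K$.

We claim that $Q^{(k)}$ is diagonal, with equal entries in positions $k+1,\dots,D-k$, for $1\le k\le K$. Suppose that this holds for all earlier iterates, which is no condition when $k=1$. Then $x_j^+$ and $x_j^-$ have the same norm and the same residual history. So they receive a common weight $w_j$, and $C$ is diagonal, with $C_{jj}=w_{j-1}+w_j$ for $1<j<D$. The points $x_j^\pm$ with $k\le j\le D-k$ all have the same history, so their weights agree. Hence $C_{jj}$ is constant for $k+1\le j\le D-k$, which proves the claim.

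For a feasible $Q=\operatorname{diag}(q)$, put $m_j=q_j+q_{j+1}$ and $n_j=q_{j+1}-q_j$. The pair $x_j^\pm$ contributes $\sqrt{m_j^2+n_j^2}$ to $F_0(Q)$. Using $\sum_jm_j=8K-q_1-q_D$ and $\sum_jn_j=q_D-q_1$, we find

$$F_0(Q)=8K\cos\alpha+\sum_{j=1}^{D-1}\left(\sqrt{m_j^2+n_j^2}-m_j\cos\alpha-n_j\sin\alpha\right).\tag{21}$$

Every summand is nonnegative. All of them vanish for the diagonal matrix $\bar Q$ of trace $4K$ whose entries form a geometric progression with ratio $\nu=(3D+1)/(3D-1)$. These entries have mean $\frac12$, and $\nu^{D-1}\le e^{2/3}<2$. So $\bar Q\in\mathcal Q$, and $F_0^\star\le F_0(\bar Q)=8K\cos\alpha$.

Now let $Q$ be a convex combination of the first $K$ iterates. Its middle $6K$ entries have a common value $c$. The other $2K$ entries are at most 1 and the trace is $4K$, so $c\ge\frac13$. At least $6K-1\ge5K$ summands in (21) equal $2c(1-\cos\alpha)$. Since $1-\cos\alpha\ge\frac12\sin^2\alpha\ge1/(1154K^2)$,

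$$F_0(Q)-F_0(\bar Q)\ge\frac{10}{3462K}\ge\frac M{6000K^2}.$$

This proves (ii) for $\delta=0$. For $\delta>0$, multiply the data by a constant so large that $\|\bar Qx\|\ge\delta$ for all $x$. The argument above is unchanged, and we have $F_\delta(Q)\ge F_0(Q)$ and $F_\delta^\star\le F_\delta(\bar Q)=F_0(\bar Q)$. $\square$

**Table 1.** The worst-case value of $(F_\delta(Q^{(K)})-F_\delta^\star)/M$ over all data sets and dimensions.

| Method | Bound |
|---|---|
| IRLS and CIRLS, any smoothing schedule | at least $1/(10(K+1))$ |
| Any anonymous weights | at least $1/(6000K^2)$ |
| ACIRLS | at most $192/(K+3)^2$ |

Table 1 concerns the worst case. On a particular data set CIRLS may converge linearly and be faster. Running both algorithms and keeping the better iterate retains both behaviors at twice the cost.

## 5. Conclusion

A new weight rule turns the asymptotic guarantee for CIRLS into an explicit bound of order $1/k^2$, at the same cost per iteration. The bound holds for every data set, needs no positive smoothing parameter, and depends on the data only through $\sum_x\|x\|$. No smoothing schedule gives this order for CIRLS, and no anonymous rule improves on it. With restarts, the number of iterations needed for a given relative error is independent of the ambient dimension. We have not determined whether the iterates always converge when the minimizer is not unique, or whether the factor $\sqrt d$ in Theorem 2(i) is optimal.
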